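\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ass}{Assumption A1 (Fast Mixing)}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\hth}{{\widehat\theta}}

\title{A Short Analysis of Dual Linear Programming\\
for Large-Scale Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average cost planning in a large Markov decision process, where
the goal is to match the best policy in a low-dimensional family.
Abbasi-Yadkori, Bartlett and Malek showed that stochastic subgradient descent
on a penalized dual linear program achieves this goal. We give a short proof
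of their theorem, for the same algorithm and parameters, with explicit
constants. One application of the mixing assumption shows that the penalized
objective is essentially an upper bound on the true loss of the returned
policy, except when the theorem holds trivially. There is therefore no need to
show that the output is nearly feasible. The only result we quote is the
Hoeffding--Azuma inequality.
\end{abstract}

\section{Introduction}

Minimizing the average loss of a Markov decision process (MDP) is a linear
program over stationary distributions \citep{Manne}. For MDPs too large to
solve exactly, \citet{ABM} restrict the variable to the span of a few features
and move the constraints into the objective. Their main result, Theorem~1 of
that paper, bounds the loss of the resulting policy with no explicit
dependence on the number of states. The difficulty is that the optimizer
returns a signed, non-stationary vector, whereas the loss is measured under
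the true stationary distribution of a policy built from that vector. This
paper gives a direct way to pass from one to the other.

\subsection{Notation}

There are $X$ states and $A$ actions, and $\ell\in[0,1]^{XA}$ is the loss
vector. The $XA\times X$ matrices $P$ and $B$ have entries
$P_{(x,a),x'}=P(x'|x,a)$ and $B_{(x,a),x'}=\mathbb I\{x=x'\}$. A policy $\pi$
has state transition matrix $P^\pi$. We write $\norm{\cdot}$ for the Euclidean
norm, and $[v]_+=\max(v,0)$ and $[v]_-=\min(v,0)$ entrywise. Multiplying a row
vector by a stochastic matrix, such as $P$ or $B$, preserves the sum of its
entries and does not increase its $1$-norm.

\subsection{Problem Definition}

Fix an $XA\times d$ feature matrix $\Phi$ and a radius $S>0$. Let $\mu_0$ be
either zero or a stationary state-action distribution, so that $\mu_0\ge0$ and
$\mu_0^\top(P-B)=0$. Put
\[
u_\theta=\mu_0+\Phi\theta,\qquad
\Theta=\{\theta\in\Real^d:\ \ones^\top u_\theta=1,\ \norm{\theta}\le S\},
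\]
where $\Theta$ is taken to be nonempty. Every $\theta\in\Real^d$ gives a policy
$\pi_\theta(a|x)\propto[u_\theta(x,a)]_+$, chosen arbitrarily at states where
all these weights vanish. Let $\mu_\theta$ be its stationary state-action
distribution, which is unique under Assumption~A1 below, and let
$\lambda_\theta=\ell^\top\mu_\theta\in[0,1]$ be its average loss. The
violations of the nonnegativity and stationarity constraints are
\[
V_1(\theta)=\norm{[u_\theta]_-}_1,\qquad
V_2(\theta)=\norm{u_\theta^\top(P-B)}_1,\qquad V=V_1+V_2 .
\]
The task is to find $\hth$ such that
$\lambda_\hth\le\lambda_\theta+V(\theta)/\epsilon+O(\epsilon)$ for all
$\theta\in\Theta$.

\subsection{Our Contributions}

We prove the guarantee of \citet{ABM} in full. Of the three stages of the
original argument, we remove one and shorten the other two.

The stage that disappears is the estimate of $V(\hth)$. If the penalty weight
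$1/\epsilon$ exceeds roughly twice the mixing time of the returned policy, the
penalty already pays for the gap between $\ell^\top u_\hth$ and
$\lambda_\hth$, however large $V(\hth)$ is. If it does not, the permitted
error exceeds $1$ and there is nothing to prove.

The comparison of $u_\theta$ with $\mu_\theta$ becomes the triangle inequality
applied to one identity. We do not renormalize $[u_\theta]_+$, follow the chain
for many steps, or sum a series. The optimization error is bounded in the
standard way, by a telescoping sum and one bounded scalar martingale, with no
self-normalized inequalities.

\section{Related Work}

\citet[Lemma~2]{ABM} normalize $[u_\theta]_+$, show that the result is almost
stationary, run the chain from it for $k$ steps, and choose $k$ to balance
drift against mixing. This costs a logarithmic factor. They then bound
$V_1(\hth)$ and $V_2(\hth)$ and substitute those bounds into the lemma. The
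extended treatment of \citet{ABCM} also proceeds by showing that the output has
small violations. We keep the policy matrix $M$ of \citet{ABM}, and their
observation that $BM$ fixes $[u_\theta]_+^\top$.

Two later results are close to our Lemma~\ref{lem:residual}, and neither has a
logarithmic factor. \citet[Lemma~2]{KBL}, refining \citet{ABCM}, treat signed
vectors in discounted problems by expanding the occupancy measure as a series.
Their final bound again passes through an estimate of $V(\hth)$.
\citet[Lemma~8]{BSN} treat average reward problems when the vector is a
probability distribution. Here we need the average cost case for signed
vectors, whose mass may differ from one.

The ideas we combine are classical. Absorbing a contracted error term into the
left-hand side is the usual route to perturbation bounds through ergodicity
coefficients; see \citet{Seneta}. That a large enough linear penalty pays for
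infeasibility is the principle of exact penalization \citep{Zangwill}. It has
counterparts in saddle-point methods for tabular MDPs: \citet{JS} confine the
multipliers to a box whose radius is proportional to the mixing time, and
\citet{NO} use the value function of the returned policy as a comparator.
Lemma~\ref{lem:sgd} is the argument of \citet{Zinkevich} combined with the
martingale argument of \citet{CCG}; see also \citet{NJLS}. We include its proof
for completeness.

\section{The Penalized Stochastic Subgradient Method}

We recall the algorithm of \citet{ABM}. For a weight $H\ge1$, it minimizes the
convex function
\[
c(\theta)=\ell^\top u_\theta+H\,V(\theta)
\]
over $\Theta$. Let $\phi_{x,a}\in\Real^d$ and $\psi_x\in\Real^d$ be the rows of
$\Phi$ and of $(P-B)^\top\Phi$, written as columns, so that
$V_2(\theta)=\sum_x\abs{\psi_x^\top\theta}$. Given positive distributions $q_1$
on state-action pairs and $q_2$ on states, set
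\[
C_1=\max_{x,a}\frac{\norm{\phi_{x,a}}}{q_1(x,a)},\qquad
C_2=\max_x\frac{\norm{\psi_x}}{q_2(x)},\qquad
G=\sqrt d+H(C_1+C_2).
\]
Each round samples one constraint of each kind, as in Figure~\ref{alg}.

\begin{figure}[ht]
\centering
\framebox{\parbox{13.5cm}{
\textbf{Input:} radius $S$, weight $H$, number of rounds $T$.\\
Set $\theta_1=0$ and $\eta=S/(G\sqrt T)$.\\
\textbf{For} $t=1,\dots,T$: draw fresh samples $(x_t,a_t)\sim q_1$ and
$x_t'\sim q_2$, form
\[
g_t=\Phi^\top\ell
-H\frac{\phi_{x_t,a_t}}{q_1(x_t,a_t)}\,\mathbb I\{u_{\theta_t}(x_t,a_t)<0\}
+H\frac{\psi_{x_t'}}{q_2(x_t')}\operatorname{sign}(\psi_{x_t'}^\top\theta_t),
\]
and let $\theta_{t+1}$ be the Euclidean projection of $\theta_t-\eta g_t$ onto
$\Theta$.\\
\textbf{Output:} $\hth=\frac1T\sum_{t=1}^T\theta_t$ and the policy $\pi_\hth$.
}}
\caption{The method of \citet{ABM}.}
\label{alg}
\end{figure}

\subsection{Analysis}

We state the theorem, prove two lemmas, and then join them in one chain of
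inequalities. The assumption is the one made by \citet{ABM}.

\begin{ass}
Each policy $\pi$ has a constant $\tau(\pi)>0$ with
$\norm{(\nu-\nu')P^\pi}_1\le e^{-1/\tau(\pi)}\norm{\nu-\nu'}_1$ whenever the
row vectors $\nu,\nu'$ are distributions on states.
\end{ass}

For $\theta\in\Real^d$ and $\delta\in(0,1)$, define
\[
K_\theta=2\tau(\pi_\theta)+4,\qquad
R=S\bigl(\sqrt d+C_1+C_2\bigr)\bigl(3+6\sqrt{\log(1/\delta)}\bigr).
\]

\begin{thm}
\label{thm:main}
Suppose that Assumption~A1 holds, and let $\epsilon,\delta\in(0,1)$. Run the
method of Figure~\ref{alg} with $H=1/\epsilon$ and $T\ge1/\epsilon^4$. With
probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,
\begin{equation}
\label{eq:main}
\lambda_\hth\le\lambda_\theta
+\frac1\epsilon\bigl(V_1(\theta)+V_2(\theta)\bigr)
+\epsilon\bigl(K_\hth+K_\theta+R\bigr).
\end{equation}
\end{thm}

The coefficient of $\epsilon$ is bounded by a polynomial in $S$, $d$, $C_1$,
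$C_2$, $\log(1/\delta)$, $\tau(\pi_\theta)$ and $\tau(\pi_\hth)$. So
\eqref{eq:main} is Theorem~1 of \citet{ABM} with the $O(\epsilon)$ term written
out.

The first lemma compares $u_\theta$ with $\mu_\theta$. It allows any total
mass because, when $\mu_0=0$, the starting point $\theta_1$ and the average
$\hth$ lie outside $\Theta$.

\begin{lem}
\label{lem:residual}
Let $\theta\in\Real^d$ and $m_\theta=\ones^\top u_\theta$. Under Assumption~A1,
\[
\abs{\ell^\top u_\theta-m_\theta\lambda_\theta}
\le\norm{u_\theta-m_\theta\mu_\theta}_1\le K_\theta V(\theta).
\]
\end{lem}

\begin{proof}
The first inequality holds because $\ell\in[0,1]^{XA}$. For the second, drop
$\theta$ from the notation and let $z=(u-m\mu)^\top$. Let $M$ be the
$X\times XA$ stochastic matrix with $M_{x,(x,a)}=\pi(a|x)$ and zeros elsewhere.
Since $MP=P^\pi$,
\[
zB=z(B-P)+(z-zBM)P+zBP^\pi .
\]
We bound the three terms in turn. As $\mu$ is stationary,
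$\norm{z(B-P)}_1=V_2$. At each state $x$, both $\mu$ and $[u]_+$ are multiples
of $\pi(\cdot|x)$, so $BM$ fixes $\mu^\top$ and $[u]_+^\top$. Hence
\begin{equation}
\label{eq:neg}
\norm{z-zBM}_1=\norm{[u]_-^\top-[u]_-^\top BM}_1\le2V_1 .
\end{equation}
The entries of $zB$ sum to zero, so $zB$ is a multiple of a difference of two
distributions and Assumption~A1 applies to it. With $\tau=\tau(\pi)$, we get
\[
\norm{zB}_1\le V_2+2V_1+e^{-1/\tau}\norm{zB}_1 .
\]
Because $e^{-1/\tau}\le\tau/(1+\tau)$, this gives
$\norm{zB}_1\le(1+\tau)(2V_1+V_2)$. By \eqref{eq:neg} again,
$\norm{z}_1\le2V_1+\norm{zB}_1\le(2\tau+4)V$.
\end{proof}

The second lemma bounds the optimization error. It uses the Hoeffding--Azuma
inequality \citep[Lemma~A.7]{CL} in the following form. If $Y_1,\dots,Y_T$ are
adapted to a filtration $(\mathcal F_t)$ and $\abs{Y_t}\le L$, then with
probability at least $1-\delta$,
\begin{equation}
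\label{eq:azuma}
\sum_{t=1}^T\mathbb E[Y_t\mid\mathcal F_{t-1}]
\le\sum_{t=1}^TY_t+L\sqrt{2T\log(1/\delta)} .
\end{equation}

\begin{lem}
\label{lem:sgd}
For any $H\ge1$ and $T\ge1$, with probability at least $1-\delta$,
\[
c(\hth)\le\min_{\theta\in\Theta}c(\theta)+HR/\sqrt T .
\]
\end{lem}

\begin{proof}
Fix a minimizer $\theta_*$ of $c$ on $\Theta$. Let
$Y_t=g_t^\top(\theta_t-\theta_*)$, and let $\mathcal F_t$ be generated by the
samples of the first $t$ rounds. Averaging $g_t$ over the samples of round $t$
cancels $q_1$ and $q_2$ and leaves, term by term, a subgradient of $c$ at
$\theta_t$. Thus
$\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge c(\theta_t)-c(\theta_*)$.

Since $\norm{\Phi^\top\ell}\le\sum_{x,a}\norm{\phi_{x,a}}\le C_1\le G$, we have
$\norm{g_t}\le2G$ and $\abs{Y_t}\le4SG$. Projection onto the convex set
$\Theta$ does not increase the distance to $\theta_*$, so
\[
\norm{\theta_{t+1}-\theta_*}^2
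\le\norm{\theta_t-\theta_*}^2-2\eta Y_t+4\eta^2G^2 .
\]
Summing over $t$ and using $\theta_1=0$ gives
$\sum_tY_t\le S^2/(2\eta)+2\eta G^2T=\frac52SG\sqrt T$. By convexity and
\eqref{eq:azuma}, with probability at least $1-\delta$,
\[
c(\hth)-c(\theta_*)
\le\frac1T\sum_{t=1}^T\mathbb E[Y_t\mid\mathcal F_{t-1}]
\le\frac{SG}{\sqrt T}\Bigl(\frac52+4\sqrt{2\log(1/\delta)}\Bigr)
\le\frac{HR}{\sqrt T},
\]
where the last step uses $G\le H(\sqrt d+C_1+C_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:sgd}, and take any $\theta\in\Theta$. If
$K_\hth>1/\epsilon$ or $V(\theta)>\epsilon$, then the right-hand side of
\eqref{eq:main} exceeds $1\ge\lambda_\hth$. So we may assume that $K_\hth\le H$
and $V(\theta)\le\epsilon$.

We have $m_\theta=1$. Also $m_\hth\ge1-1/T$, because $m_{\theta_1}\ge0$ and
$\theta_2,\dots,\theta_T\in\Theta$. Apply, in order, this bound on $m_\hth$,
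Lemma~\ref{lem:residual} at $\hth$ with $K_\hth\le H$, Lemma~\ref{lem:sgd}, and
Lemma~\ref{lem:residual} at $\theta$:
\begin{equation}
\label{eq:chain}
\lambda_\hth-\frac1T
\;\le\;m_\hth\lambda_\hth
\;\le\;c(\hth)
\;\le\;c(\theta)+\frac{HR}{\sqrt T}
\;\le\;\lambda_\theta+(H+K_\theta)V(\theta)+\frac{HR}{\sqrt T}.
\end{equation}
Now \eqref{eq:main} follows from $1/T\le\epsilon K_\hth$,
$K_\theta V(\theta)\le\epsilon K_\theta$ and $H/\sqrt T\le\epsilon$.
\end{proof}

\begin{rem}
The chain \eqref{eq:chain} holds for any $T$ and any $H\ge K_\hth$; it does not
use $V(\theta)\le\epsilon$. If a bound $\bar\tau\ge\tau(\pi)$ for all $\pi$ is
known, we may therefore take $H=2\bar\tau+4$. Then, with probability at least
$1-\delta$, for all $\theta\in\Theta$,
\[
\lambda_\hth\le\lambda_\theta+(4\bar\tau+8)V(\theta)
+\frac{(2\bar\tau+4)R}{\sqrt T}+\frac1T .
\]
The excess loss is $O(V(\theta)+\epsilon)$ after $O(1/\epsilon^2)$ rounds. For
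comparison, \citet{ABCM} search over a grid of weights and obtain
$O(\sqrt{V(\theta)}+\epsilon)$ in time $O(1/\epsilon^4)$, up to logarithmic
factors.
\end{rem}

\section{Conclusions}

The guarantee of \citet{ABM} follows from a one-step contraction, the standard
bound for stochastic subgradient descent, and the fact that average losses lie
in $[0,1]$. The proof loses no factor of $\log(1/\epsilon)$ and needs no
normalization of the features. It also locates the source of the
$1/\epsilon^4$ iteration count: the weight $H=1/\epsilon$ serves as a
substitute for an unknown mixing time.

\end{document}
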